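\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}{Model}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\vx}{\mathbf{x}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ufp}{ufp}

\title{Sharp Deterministic and Dimension-Free Probabilistic\\
Error Bounds for Compensated Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error in Kahan's compensated summation of $n$ floating point numbers
$x_1,\ldots,x_n$, in binary arithmetic with unit roundoff $u=2^{-p}$ and without overflow.
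The bounds hold to all orders and for every $n$.
For rounding to nearest with ties to even and $p\geq 4$, the error is at most
$(\frac52u+nu^2)\sum_k|x_k|$, and neither coefficient can be lowered.
In particular, the textbook bound with leading term $2u$ is false in IEEE arithmetic,
already for six positive summands.
For exact stochastic rounding and $p\geq 8$, the dependence on $n$ disappears.
With probability at least $1-\delta$, the errors in all partial sums are at most
$(7+17\lambda)\,u\sum_k|x_k|$, provided $\lambda=\sqrt{2\ln(2/\delta)}\leq 1/(6u)$.
This bound extends to summands that depend on previously computed sums.
No such bound holds for rounding to nearest, or under the sole assumption that roundoffs
are independent with mean zero.
\end{abstract}

\section{Introduction}
Compensated summation \cite{Kahan65} accumulates the partial sums $s_k=x_1+\cdots+x_k$,
$1\leq k\leq n$, in one pass and one precision, and carries only two floating point
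numbers from one summand to the next. We ask how large the forward errors
$e_k=\hat s_k-s_k$ in the computed sums $\hat s_k$ can be, in terms of the unit roundoff
$u$ and $\|\vx\|_1=\sum_{k=1}^n|x_k|$. A bound $|e_n|\leq\kappa\|\vx\|_1$ is also a backward
error bound, because it is equivalent to $\hat s_n=\sum_kx_k(1+\epsilon_k)$ with
$|\epsilon_k|\leq\kappa$.

The work of Hallman and Ipsen \cite{HI21,HI22} raises two questions.
The first concerns the classical bound
\begin{equation}\label{e_text}
|e_n|\leq\left(2u+\mathcal{O}(nu^2)\right)\|\vx\|_1
\end{equation}
in \cite[Section 4.2.2, Exercise 19]{Knuth}, \cite[Theorem 8]{Goldberg} and
\cite[(4.9)]{Higham}, which remains in use \cite[Section 3.3.4]{CMS26}.
The analysis in \cite[Section 4.2]{HI21} gives $3u$ instead of $2u$. However, it treats
the roundoffs as free parameters, and so does not determine the constant for IEEE arithmetic.

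The second question concerns long sums. Compensated summation stays accurate in experiments
with $n>u^{-1}$ \cite[Section 5.3]{HI21}, but the existing deterministic and probabilistic
bounds all grow with $n$. Must the accuracy eventually be lost?

We answer the first question for rounding to nearest (Section~\ref{s_near}), and show that
the answer to the second one is no if the rounding is stochastic (Section~\ref{s_stoch}).

\subsection{Contributions}
All results concern binary arithmetic with precision $p$ and no overflow.
The upper bounds contain no big-O terms and put no restriction on $n$.

\paragraph{Rounding to nearest}
For ties to even and $p\geq4$ we prove (Theorem~\ref{t_det})
\begin{equation*}
|e_n|\leq\left(\tfrac52u+nu^2\right)\|\vx\|_1.
\end{equation*}
A family of positive summands attains this bound asymptotically, as $n\to\infty$ and
$nu^2\to0$ (Theorem~\ref{t_lower}, Corollary~\ref{c_sharp}). Its member with $n=6$ has
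relative error $\frac{17}{8}u-\mathcal{O}(u^2)$, which refutes \eqref{e_text}
(Remark~\ref{r_six}).

\paragraph{Stochastic rounding}
For exact stochastic rounding, $p\geq 8$ and $\lambda\equiv\sqrt{2\ln(2/\delta)}\leq1/(6u)$,
we prove that with probability at least $1-\delta$,
\begin{equation*}
\max_{1\leq k\leq n}|e_k|\leq(7+17\lambda)\,u\,\|\vx\|_1
\end{equation*}
(Corollary~\ref{c_free}). Thus Kahan's algorithm, unmodified, has backward error of order
$u$ for sums of any length. This follows from a finer bound in terms of partial sums
(Theorem~\ref{t_prob}). The usual probabilistic models for roundoff cannot deliver such a
result (Remark~\ref{r_model}).

\paragraph{Consequences}
Under the same conditions, it suffices to round one of the four operations per summand
stochastically (Corollary~\ref{c_one}). For bounded Lipschitz vector fields, the effect of
roundoff on Euler's method has a bound that is independent of the step size
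(Corollary~\ref{c_euler}).

\subsection{Models for roundoff error}
Let $u=2^{-p}$, and let $\F=\{M2^j: M,j\in\mathbb{Z},\ |M|\leq 2^p\}$ be the set of
floating point numbers. The summands belong to $\F$. Since we only add and subtract,
the summation bounds also apply to formats with gradual underflow, as long as no overflow
occurs.

For real $w\neq0$, let $\ufp(w)$ be the largest power of two not exceeding $|w|$, and set
$\ufp(0)=0$. Between $\ufp(w)$ and $2\ufp(w)$, the elements of $\F$ have spacing $2u\ufp(w)$.
A rounding $\fl$ is \emph{faithful} if $\fl(w)=w$ for $w\in\F$, and otherwise $\fl(w)$ is one
of the two neighbors $w^-<w<w^+$ in $\F$. If $w$ lies in a closed interval with endpoints
in $\F$, then so does $\fl(w)$. Moreover,
\begin{equation}\label{e_faith}
|\fl(w)-w|\leq 2u\ufp(w)\leq 2u\min\{|w|,|\fl(w)|\}.
\end{equation}
Sterbenz's lemma \cite[Theorem 2.5]{Higham} states that $a-b\in\F$ whenever $a,b\in\F$
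and $a$ lies between $b/2$ and $2b$. We consider two faithful roundings.

\begin{model}[Rounding to nearest]\label{m_near}
The result $\fl(w)$ is the element of $\F$ closest to $w$. A tie goes to the neighbor
with even significand, as in the IEEE default.
\end{model}

Under Model~\ref{m_near}, the roundoff $\fl(a+b)-(a+b)$ for $a,b\in\F$ belongs to $\F$
\cite{Dekker,Knuth}, and satisfies \cite{JR13,JR18}
\begin{equation}\label{e_near}
|\fl(a+b)-(a+b)|\leq\min\left\{|a|,\ |b|,\ u\ufp(a+b),\ \bar u\,|a+b|\right\},
\qquad \bar u\equiv\frac{u}{1+u}.
\end{equation}

\begin{model}[Exact stochastic rounding \cite{CHM21}]\label{m_stoch}
Conditional on everything computed before, $w\notin\F$ is rounded to $w^+$ with
probability $(w-w^-)/(w^+-w^-)$, and to $w^-$ otherwise.
\end{model}

Under Model~\ref{m_stoch}, the roundoff $\fl(w)-w$ has conditional mean zero, and ranges
over an interval of length at most $2u|w|$. Implementations with a fixed number of random
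bits are biased \cite{EFFM24}, and our probabilistic bounds do not cover them.

\subsection{Probability theory}
We use two standard inequalities.

\begin{lemma}[Hoeffding's lemma \cite{Hoeffding}]\label{l_hoeff}
If a random variable $\xi$ has mean zero and takes values in an interval of length $g$, then
$\E[\exp(\theta\xi)]\leq\exp(\theta^2g^2/8)$ for all real $\theta$.
\end{lemma}

\begin{lemma}[Ville's inequality, see \cite{HRMS20}]\label{l_ville}
Let $Z_0=1,Z_1,\ldots,Z_n$ be a nonnegative supermartingale, that is, the expectation of
$Z_k$ conditional on the past is at most $Z_{k-1}$. Then for any $a>0$, the probability
that $\max_kZ_k\geq a$ is at most $1/a$.
\end{lemma}

\section{Compensated summation}\label{s_alg}
We state the algorithm (Algorithm~\ref{a_comp}) and express its error in terms of absolute
roundoffs (Lemma~\ref{l_expr}).

\begin{algorithm}[ht]
\caption{Compensated Summation \cite{Kahan65}, \cite[Theorem 8]{Goldberg}}\label{a_comp}
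\begin{algorithmic}[1]
\REQUIRE Summands $x_1,\ldots,x_n\in\F$
\ENSURE Approximation $\hat s_n$ to $s_n$
\STATE $\hat s_0=0$, $\hat c_0=0$
\FOR{$k=1:n$}
\STATE $\hat y_k=\fl(x_k-\hat c_{k-1})$
\STATE $\hat s_k=\fl(\hat s_{k-1}+\hat y_k)$
\STATE $\hat z_k=\fl(\hat s_k-\hat s_{k-1})$
\STATE $\hat c_k=\fl(\hat z_k-\hat y_k)$
\ENDFOR
\RETURN $\hat s_n$
\end{algorithmic}
\end{algorithm}

Step $k=1$ is exact, and produces the customary starting values $\hat s_1=x_1$ and
$\hat c_1=0$. Denote the \emph{absolute} roundoffs in lines 3--6 by $\eta_k$, $\sigma_k$,
$\zeta_k$ and $\beta_k$, so that
\begin{equation}\label{e_round}
\begin{aligned}
\hat y_k&=x_k-\hat c_{k-1}+\eta_k,&\qquad \hat s_k&=\hat s_{k-1}+\hat y_k+\sigma_k,\\
\hat z_k&=\hat y_k+\sigma_k+\zeta_k,&\hat c_k&=\sigma_k+\zeta_k+\beta_k.
\end{aligned}
\end{equation}
Both of our analyses follow the \emph{corrected sum} $v_k$ and its error $d_k$,
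\begin{equation*}
v_k\equiv\hat s_k-\hat c_k,\qquad d_k\equiv v_k-s_k,\qquad 0\leq k\leq n,
\end{equation*}
where the subtractions are exact and $s_0=0$.

\begin{lemma}[Explicit expressions]\label{l_expr}
The errors in Algorithm~\ref{a_comp} satisfy $d_0=d_1=0$ and
\begin{equation*}
d_k=d_{k-1}+\eta_k-\zeta_k-\beta_k,\qquad
e_k=d_k+\hat c_k=d_{k-1}+\eta_k+\sigma_k,\qquad 1\leq k\leq n.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{e_round}, $\hat s_k=v_{k-1}+x_k+\eta_k+\sigma_k$. Subtract $s_k=s_{k-1}+x_k$ to
obtain $e_k$, and then $\hat c_k$ to obtain $d_k$.
\end{proof}

\section{Rounding to nearest}\label{s_near}
We examine a single step of Algorithm~\ref{a_comp} (Section~\ref{s_nstep}), derive a
deterministic bound (Section~\ref{s_ndet}), and show that it is sharp
(Section~\ref{s_nsharp}). Throughout this section, Model~\ref{m_near} holds and $p\geq4$.

\subsection{Roundoffs in a single step}\label{s_nstep}
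The constant 3 in \cite[Section 4.2]{HI21} allots one unit each to $\eta_k$, $\zeta_k$, and
the final roundoff $\sigma_n$. We show that a nonzero $\zeta_k$ halves the bound
on $\eta_k$ (Lemma~\ref{l_irr}).

Call step $k$ \emph{regular} if $\zeta_k=0$, and \emph{irregular} otherwise. The next lemma
concerns lines 4--6 only, and holds for arbitrary $\hat s_{k-1},\hat y_k\in\F$.

\begin{lemma}\label{l_step}
Let $Y\equiv\ufp(\hat y_k)$. Then $\beta_k=0$, and the following hold.
\begin{enumerate}
\item If step $k$ is regular, then $|\hat c_k|\leq\bar u|v_k|$.
\item If step $k$ is irregular, then $Y>0$, the sum $\hat s_{k-1}$ is not a multiple of
$2uY$, and
\begin{equation*}
|\hat s_{k-1}|<Y,\qquad|\zeta_k|\leq uY,\qquad|\sigma_k|\leq2uY,\qquad|\hat c_k|\leq2uY.
\end{equation*}
If in addition $|\hat y_k|=Y$, then $|\sigma_k|\leq uY$ and $|\hat c_k|\leq uY$.
\item The sum $\hat s_k$ is a multiple of a power of two that is at least $2|\hat c_k|$.
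\end{enumerate}
\end{lemma}

\begin{proof}
Abbreviate $s=\hat s_{k-1}$ and $y=\hat y_k$.

\emph{Regular step.}
Here $\hat z_k-y=\sigma_k\in\F$. Hence $\beta_k=0$, $\hat c_k=\sigma_k$ and $v_k=s+y$.
Items 1 and~3 follow from \eqref{e_near}, since $\hat s_k$ is a multiple of $2u\ufp(s+y)$.

\emph{Irregular step, item 2.}
If $y=0$, the step is regular. So by symmetry and scaling we may assume $1\leq y\leq2-2u$
and $Y=1$.

Suppose that $s$ is a multiple of $2u$. Then so are $\hat s_k$ and $\hat s_k-s=y+\sigma_k$.
If $|\sigma_k|\leq2u$, then $|y+\sigma_k|\leq2$, hence $\hat s_k-s\in\F$. If $|\sigma_k|>2u$,
then \eqref{e_near} gives $|s+y|\geq4>2y$. Thus $s+y$ and $\hat s_k$ lie between $s/2$ and
$2s$, and Sterbenz's lemma gives $\hat s_k-s\in\F$. Both cases contradict $\zeta_k\neq0$.

Therefore $s$ is not a multiple of $2u$, and so $|s|<1$. From $0<s+y<3$ follows
$|\sigma_k|\leq2u$, and from $0<y+\sigma_k\leq2$ follows $|\zeta_k|\leq u$. Since
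$y\pm2u\in\F$, the difference $\hat z_k-y$ is one of $0,\pm u,\pm2u$. Hence $\beta_k=0$ and
$|\hat c_k|\leq2u$. If $y=1$, then $s+y<2$ and $|\sigma_k|\leq u$. With ties to even,
$\hat c_k=0$ for $\sigma_k\geq-u/2$, and $\hat c_k=-u$ otherwise.

\emph{Irregular step, item 3.}
We may assume $\hat c_k\neq0$. If $y=1$, then $|\hat c_k|=u$ and $|\sigma_k|>u/2$. This
forces $s+y\geq1$, so $\hat s_k$ is a multiple of $2u$.

If $y>1$, then the neighbors of $y$ are $y\pm2u$. Hence $|\hat c_k|=2u$ and
$|\sigma_k|\geq u$, which again forces $s+y\geq1$. For $s+y\geq2$, the sum $\hat s_k$ is a
multiple of $4u$. For $s+y<2$, we have $|\sigma_k|=u$, which is a tie. Then $\hat s_k$ has
an even significand, and is also a multiple of $4u$.
\end{proof}

Lines 4--6 are Dekker's FastTwoSum \cite{Dekker}. Its exactness under the divisibility
condition in item~2 is known \cite{ROO08}, and its error for operands in the wrong order is
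studied in \cite{JZ25}. The extra zero bit after a tie is exploited in
\cite{Shewchuk} for error-free additions. What we need is that item~3 survives an irregular
step, because this couples consecutive steps.

\begin{lemma}\label{l_irr}
Let step $k$ be irregular and $Y\equiv\ufp(\hat y_k)$. Then $|\eta_k|\leq uY/2$, and one of
the following holds:
\begin{equation*}
\text{\rm(a)}\quad |x_k|\geq Y,\quad k\geq2;\qquad\qquad
\text{\rm(b)}\quad |x_k|=(1-u)Y,\quad|\hat y_k|=Y,\quad k\geq3.
\end{equation*}
\end{lemma}

\begin{proof}
Step 1 is regular, so $k\geq 2$. By item~2 of Lemma~\ref{l_step}, every power of two that
divides $\hat s_{k-1}$ is at most $uY$. Item~3 for step $k-1$ and \eqref{e_near} give
$|\eta_k|\leq|\hat c_{k-1}|\leq uY/2$. If $|x_k|<Y$, then
\begin{equation*}
Y\leq|\hat y_k|\leq|x_k|+|\hat c_{k-1}|+|\eta_k|\leq(1-u)Y+uY.
\end{equation*}
Equality holds throughout. In particular $\hat c_{k-1}\neq0$, so that $k\geq3$.
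\end{proof}

\subsection{Deterministic bound}\label{s_ndet}
We add up the local errors with an induction that generates no terms beyond second order.

\begin{theorem}[Deterministic bound]\label{t_det}
Under Model~\ref{m_near} with $p\geq4$, for every $n\geq1$ the error in
Algorithm~\ref{a_comp} satisfies
\begin{equation*}
|\hat s_n-s_n|\leq\left(\tfrac52u+nu^2\right)\|\vx\|_1.
\end{equation*}
If all steps are regular, then $\frac52$ can be replaced by $2$.
\end{theorem}

\begin{proof}
Let $\alpha=1$ if all steps are regular, and $\alpha=3/2$ otherwise. Define
\begin{equation*}
\rho\equiv u\bar u=u-\bar u,\qquad a_k\equiv\alpha u+(k-1)\rho,\qquad
A_k\equiv\sum_{j=1}^k|x_j|.
\end{equation*}
After an irregular step, $\hat c_k$ can be larger than item~1 of Lemma~\ref{l_step} permits.
To pay for this, we keep a reserve $r_k\equiv\max\{0,\bar u|\hat c_k|-\rho|x_k|\}$ if step
$k$ is irregular, and set $r_k\equiv0$ if it is regular. We show
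\begin{equation}\label{e_ind}
|d_k|+r_k\leq a_kA_k,\qquad1\leq k\leq n.
\end{equation}

\paragraph{Induction basis}
For $k=1$ the left-hand side is zero.

\paragraph{Induction hypothesis}
Assume \eqref{e_ind} for $k-1$. Since $a_kA_k-a_{k-1}A_{k-1}=a_k|x_k|+\rho A_{k-1}$ and
$\beta_k=0$, by Lemma~\ref{l_expr} it suffices to prove
\begin{equation}\label{e_goal}
|\eta_k|+|\zeta_k|+r_k\leq a_k|x_k|+\rho A_{k-1}+r_{k-1}.
\end{equation}

\paragraph{Induction step, irregular case}
Here $\alpha=3/2$. Lemmas \ref{l_step} and~\ref{l_irr} give
$|\eta_k|+|\zeta_k|\leq\frac32uY$. In case (a) of Lemma~\ref{l_irr} we have
$\bar u|\hat c_k|\leq2\rho Y$, hence $r_k\leq\rho|x_k|$. The left-hand side of
\eqref{e_goal} is then at most $(\frac32u+\rho)|x_k|\leq a_k|x_k|$.
In case (b) we have $\bar u|\hat c_k|\leq\rho Y$, hence $r_k\leq u\rho Y$. The left-hand
side is at most
\begin{equation*}
\left(\tfrac32u+u\rho\right)Y\leq\left(\tfrac32u+2\rho\right)(1-u)Y\leq a_k|x_k|,
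\end{equation*}
where the first inequality is equivalent to $u\leq1/9$.

\paragraph{Induction step, regular case}
Here $\zeta_k=r_k=0$, and \eqref{e_near} gives
\begin{equation}\label{e_two}
|\eta_k|\leq|x_k|\qquad\text{and}\qquad|\eta_k|\leq u|x_k|+\bar u|\hat c_{k-1}|.
\end{equation}
If step $k-1$ is irregular, then $\bar u|\hat c_{k-1}|\leq r_{k-1}+\rho A_{k-1}$, and the
second bound proves \eqref{e_goal}.

If step $k-1$ is regular, set $\omega\equiv a_k-u\geq0$. For $\omega\geq1$ the first bound
in \eqref{e_two} proves \eqref{e_goal}. For $\omega<1$, Lemma~\ref{l_step} and the induction
hypothesis give
\begin{equation*}
|\hat c_{k-1}|\leq\bar u|v_{k-1}|\leq\bar u(1+u+\omega)A_{k-1}.
\end{equation*}
Average the two bounds in \eqref{e_two} with weights $\omega$ and $1-\omega$,
\begin{equation*}
|\eta_k|\leq(\omega+u)|x_k|+(1-\omega)(1+u+\omega)\,\bar u^2A_{k-1}
\leq a_k|x_k|+(1+u)\,\bar u^2A_{k-1}.
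\end{equation*}
Since $(1+u)\bar u^2=\rho$, this proves \eqref{e_goal} and completes the induction.

\paragraph{Final roundoff}
If step $n$ is regular, then
\begin{equation*}
|e_n|\leq|d_n|+\bar u|v_n|\leq\left((1+\bar u)a_n+\bar u\right)A_n.
\end{equation*}
From $(1+\bar u)\rho\leq u^2$ follows
\begin{equation*}
(1+\bar u)a_n+\bar u\leq(\alpha+1)u+(\alpha-1)\rho+(n-1)u^2\leq(\alpha+1)u+nu^2.
\end{equation*}
If step $n$ is irregular, then $|\eta_n|+|\sigma_n|$ is at most $\frac52uY$ in case (a), and
at most $\frac32uY$ in case~(b). Either way it is at most $\frac52u|x_n|$. Thus
$|e_n|\leq a_{n-1}A_{n-1}+\frac52u|x_n|$ by Lemma~\ref{l_expr}, which implies the bound.
\end{proof}

Playing the two bounds in \eqref{e_two} against each other is the device with which
Jeannerod and Rump \cite{JR13} remove higher order terms for plain summation. Other recent
analyses of compensated algorithms can be found in \cite{GB26}.

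By Lemma~\ref{l_step}, step $k$ is regular whenever $|\hat y_k|\leq|\hat s_{k-1}|$. Hence
\eqref{e_text} is valid in the common situation where, from $k=2$ on, the running sum
dominates each corrected summand.

\subsection{Sharpness}\label{s_nsharp}
The summands below double the running sum $m$ times. Before each doubling, a small summand
prepares a state in which $\eta_k$ and $\zeta_k$ are both nearly as large as
Lemmas \ref{l_step} and~\ref{l_irr} allow.

\begin{theorem}[Lower bound]\label{t_lower}
Let $1\leq m\leq p-4$ and $n\geq2m+2$. Define positive floating point numbers by
\begin{align*}
x_1&=2+8u-2^{m+4}u,\\
x_{2j+2}&=2^j(3u-4u^2),\qquad x_{2j+3}=2^j(2+8u),\qquad0\leq j\leq m-1,\\
x_{2m+2}&=10\cdot2^mu,\qquad x_k=2^{m+1}u^2,\qquad 2m+3\leq k\leq n.
\end{align*}
Under Model~\ref{m_near}, the error in Algorithm~\ref{a_comp} satisfies
\begin{equation*}
\frac{|\hat s_n-s_n|}{\|\vx\|_1}=\frac{\gamma}{1+\gamma},\qquad
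\gamma\equiv u+(1-2^{-m})\left(\tfrac32u-2u^2\right)+(n-2m-2)u^2.
\end{equation*}
\end{theorem}

\begin{proof}
We first show
\begin{equation}\label{e_state}
\hat s_{2j+1}=2^j(2+8u)-2^{m+4}u,\qquad\hat c_{2j+1}=0,\qquad0\leq j\leq m.
\end{equation}
This holds for $j=0$. Assume it for some $j<m$, and divide all quantities by $2^j$. The
running sum becomes a multiple $S$ of $8u$ with $1\leq S\leq2-24u$. The next two steps are
\begin{equation*}
\begin{array}{c|ccccc}
k&x_k&\hat y_k&\hat s_k&\hat z_k&\hat c_k\\ \hline
2j+2&3u-4u^2&3u-4u^2&S+2u&2u&-u+4u^2\\
2j+3&2+8u&2+8u&S+2+8u&2+8u&0
\end{array}
\end{equation*}
In the first row only $\hat s_k$ is rounded, to a multiple of $2u$. In the second row, the
exact results in lines 3--5 are $2+9u-4u^2$, $S+2+10u$ and $2+6u$. They lie in $[2,4]$ and
are rounded to multiples of $4u$. The last two are ties, and go to multiples of $8u$. This
proves \eqref{e_state} for $j+1$.

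In step $2m+2$, the exact result in line~4 is the tie $2^{m+1}(1+u)$. Hence
$\hat s_{2m+2}=2^{m+1}$ and $\hat c_{2m+2}=-2^{m+1}u$. In each later step, line~3 rounds the
tie $2^{m+1}u(1+u)$ to $2^{m+1}u$, and $\hat s_k$ and $\hat c_k$ do not change. Therefore
$\hat s_n=2^{m+1}$, while $s_n=\|\vx\|_1=2^{m+1}(1+\gamma)$.
\end{proof}

\begin{corollary}\label{c_sharp}
Let $W(n,p)$ be the supremum of $|\hat s_n-s_n|/\|\vx\|_1$ over all nonzero $\vx\in\F^n$,
under Model~\ref{m_near}. Then
\begin{equation*}
\frac{W(n,p)}{\frac52u+nu^2}\to1\qquad\text{as}\quad n\to\infty\quad\text{and}\quad nu^2\to0.
\end{equation*}
For fixed $p\geq5$ we have $\liminf_{n\to\infty}W(n,p)\geq1$.
\end{corollary}

\begin{proof}
Choose $m=\min\{p-4,\lfloor n/2\rfloor-1\}$ in Theorem~\ref{t_lower}. In the first limit,
$m\to\infty$, $mu\to0$ and $\gamma\to0$, so that $\gamma=\frac52u+nu^2-o(u)$. Now compare
with Theorem~\ref{t_det}. In the second limit, $\gamma\to\infty$.
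\end{proof}

The range $1\ll n\ll u^{-1}$ shows that the coefficient of $u$ in Theorem~\ref{t_det} is
optimal, and the range $u^{-1}\ll n\ll u^{-2}$ shows the same for the coefficient of $nu^2$.

\begin{remark}\label{r_six}
For $m=2$, $n=6$ and $p\geq6$, the summands in Theorem~\ref{t_lower} are
\begin{equation*}
2-56u,\qquad3u-4u^2,\qquad2+8u,\qquad6u-8u^2,\qquad4+16u,\qquad40u.
\end{equation*}
Their sum is $8+17u-12u^2$, and Algorithm~\ref{a_comp} returns $8$. The relative error
$\frac{17}{8}u-\mathcal{O}(u^2)$ contradicts \eqref{e_text}, for a perfectly conditioned
sum. All six numbers are representable in IEEE half, single and double precision, each with
its own $u$.
\end{remark}

\section{Stochastic rounding}\label{s_stoch}
We examine a single step (Section~\ref{s_sstep}), bound its exponential moment
(Section~\ref{s_smom}), and derive the probabilistic bounds (Section~\ref{s_sprob}),
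followed by two consequences (Section~\ref{s_scons}). Throughout this section $p\geq8$, that
is, $u\leq1/256$. This includes bfloat16 and IEEE half precision.

The summand $x_k$ may be random, and may depend on everything computed before step~$k$. We
write $\E_{k-1}$ for the expectation conditional on this past and on $x_k$.

The difficulty is that the error in step $k$ is not controlled by $x_k$. For example,
suppose that $\hat s_{k-1}=1$, $\hat c_{k-1}=-u^3$ and $x_k=0$. Line~4 can round up to
$1+2u$, and then line~6 has to round $2u-u^3$. Thus even a zero summand can cause an error,
and $\|\vx\|_1$ puts no limit on the number of zero summands. We will show that such errors
cannot move the corrected sum across any point of a fixed, fine grid.

\subsection{Roundoffs in a single step}\label{s_sstep}
The three lemmas in this section are deterministic, and hold for any faithful roundings in
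Algorithm~\ref{a_comp}. The first is a coarse bound on the correction; see
\cite{BGM17,JZ25} for detailed analyses of FastTwoSum under such roundings.

\begin{lemma}\label{l_corr}
For $0\leq k\leq n$ we have $|\hat c_k|\leq6.5u|\hat s_k|$. Consequently
$|\hat s_k|\leq1.03|v_k|$ and $|\hat c_k|\leq7u|v_k|$.
\end{lemma}

\begin{proof}
Let $k\geq1$. If $\sigma_k=0$, then $\hat z_k=\hat y_k$ and $\hat c_k=0$. Otherwise
Sterbenz's lemma implies $|\hat s_{k-1}+\hat y_k|\geq|\hat y_k|/2$, hence
$|\hat y_k|\leq2|\hat s_k|$. Three applications of \eqref{e_faith} give
\begin{equation*}
|\sigma_k|\leq2u|\hat s_k|,\qquad|\zeta_k|\leq2u(2+2u)|\hat s_k|,\qquad
|\hat c_k|\leq(1+2u)(6u+4u^2)|\hat s_k|\leq6.5u|\hat s_k|.
\end{equation*}
The remaining bounds follow from $|v_k|\geq(1-6.5u)|\hat s_k|$.
\end{proof}

Let $\G$ be the set of floating point numbers with precision $2p-3$. It appears only in the
analysis. A \emph{cell} is a closed interval between two consecutive elements of $\G$. Every
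$w\neq0$ lies in a cell of length $16u^2\ufp(w)$.

Call step $k$ \emph{small} if $|x_k|<u|\hat s_{k-1}|$, and \emph{large} otherwise.

\begin{lemma}[Small steps]\label{l_small}
If step $k$ is small, then $\zeta_k=0$. Moreover there is a cell, determined before the
step, that contains $v_{k-1}+x_k$ and every possible value of $v_k$.
\end{lemma}

\begin{proof}
Abbreviate $s=\hat s_{k-1}$ and $w=v_{k-1}+x_k=s+(x_k-\hat c_{k-1})$. By Lemma~\ref{l_corr},
$|x_k-\hat c_{k-1}|\leq7.5u|s|$, so that $0.97\leq w/s\leq1.03$. Let $I$ be a cell of length
$g=16u^2\ufp(w)$ that contains $w$. Its endpoints are consecutive multiples of $g$, and its
elements have magnitude between $\ufp(w)$ and $2\ufp(w)$.

We use the following observation twice. If an interval between consecutive multiples of $g$
contains a number of magnitude less than $g/u=2^pg$, then its endpoints belong to $\F$, so a
faithful rounding cannot leave it.

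\emph{Line 3.}
Since $g\leq u|s|$, the number $s\in\F$ is a multiple of $g$. The interval $I-s$ contains
$x_k-\hat c_{k-1}$, and
\begin{equation*}
|x_k-\hat c_{k-1}|\leq7.5u|s|<8u|w|<g/u.
\end{equation*}
Hence $\hat y_k\in I-s$, that is, $s+\hat y_k\in I$.

\emph{Lines 4 and 5.}
It follows that $\hat s_k$ is a multiple of $2u\ufp(w)$, hence of $g$, and that
$|\sigma_k|\leq2u\ufp(w)<g/u$. Since $\hat s_k$ lies between $s/2$ and $2s$, Sterbenz's lemma
gives $\zeta_k=0$.

\emph{Line 6.}
The number to be rounded is $\sigma_k=\hat s_k-(s+\hat y_k)$, and it lies in $\hat s_k-I$.
Hence $\hat c_k\in\hat s_k-I$, that is, $v_k\in I$.
\end{proof}

\begin{lemma}[Large steps]\label{l_large}
Let step $k$ be large, $X\equiv|x_k|$ and $V\equiv|v_{k-1}|$. There are numbers
$g_1,g_2,g_3$, determined before the step, such that the exact results in lines 3, 5 and~6
satisfy
\begin{equation*}
2u|x_k-\hat c_{k-1}|\leq g_1,\qquad2u|\hat y_k+\sigma_k|\leq g_2,\qquad
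2u|\sigma_k+\zeta_k|\leq g_3,
\end{equation*}
and
\begin{equation*}
g_1+g_2+g_3\leq\frac X5,\qquad
\frac{g_1^2+g_2^2+g_3^2}{8}\leq u^2\left(\tfrac{15}{8}X^2+\min\{VX,\,191u^2V^2\}\right).
\end{equation*}
\end{lemma}

\begin{proof}
Set $h\equiv u^2|\hat s_{k-1}|$ and
\begin{equation*}
g_1\equiv2uX+13h,\qquad g_2\equiv2.1uX+18h,\qquad g_3\equiv0.1uX+5h.
\end{equation*}
Lemma~\ref{l_corr} gives the bound for line~3. From \eqref{e_faith} follow
$2u|\hat y_k|\leq(1+2u)g_1$ and $2u|\sigma_k|\leq4h+2u(1+2u)g_1$. Therefore
\begin{align*}
2u|\hat y_k+\sigma_k|&\leq4h+(1+2u)^2g_1\leq g_2,\\
2u|\sigma_k+\zeta_k|&\leq4h+2u(1+2u)g_1+2ug_2\leq4h+(g_1+g_2)/100\leq g_3.
\end{align*}
Since the step is large, $h\leq uX$. Hence $g_1+g_2+g_3\leq40.2uX\leq X/5$. The triangle and
Cauchy--Schwarz inequalities give
\begin{equation*}
g_1^2+g_2^2+g_3^2\leq(3uX+24h)^2\leq\tfrac53(3uX)^2+\tfrac52(24h)^2=15u^2X^2+1440h^2.
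\end{equation*}
Finally, $h\leq uX$ and $h\leq1.03u^2V$ imply $180h^2\leq u^2\min\{VX,191u^2V^2\}$.
\end{proof}

\subsection{Exponential moment of a single step}\label{s_smom}
Concentration bounds usually track $\exp(\theta v_k)$. This function is strictly convex, so
every roundoff raises its expectation. We replace it by a function that is linear on each
cell, and whose expectation is therefore unaffected by the roundoffs in a small step.

Fix a real $\theta$. Let $\psi$ agree with $\exp(\theta w)$ at all $w\in\G$, and be linear on
each cell. Define $\phi$ by
\begin{equation*}
\psi(w)=\exp\left(\theta w+\phi(w)\right).
\end{equation*}
By the familiar connection between stochastic rounding and linear interpolation, $\phi(w)$
is the logarithm of the exponential moment of the error from rounding $w$ stochastically
to~$\G$.

\begin{lemma}\label{l_phi}
We have $\phi\geq0$ and $\phi(0)=0$. If $|w|,|w'|\leq R$ and $16u^2R|\theta|\leq1$, then
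\begin{equation*}
|\phi(w)-\phi(w')|\leq\theta^2u^2\min\left\{12R\,|w-w'|,\ 32u^2R^2\right\}.
\end{equation*}
\end{lemma}

\begin{proof}
On a cell $[a,a+g]$, with $\kappa\equiv\theta g$,
\begin{equation*}
\phi(a+\tau g)=\ln\left(1-\tau+\tau e^{\kappa}\right)-\kappa\tau,\qquad0\leq\tau\leq1.
\end{equation*}
This function of $\tau$ is concave and vanishes at both ends, so it is nonnegative. By
Lemma~\ref{l_hoeff} it is at most $\kappa^2/8$. Its derivative decreases from
$e^\kappa-1-\kappa$ to $-(e^{-\kappa}-1+\kappa)$, and so has magnitude at most
$\frac34\kappa^2$ if $|\kappa|\leq1$.

Cells with $g\leq16u^2R$ cover $[-R,R]\setminus\{0\}$, and $\phi$ is continuous at $0$. Thus
on $[-R,R]$ the function $\phi$ lies between $0$ and $32\theta^2u^4R^2$, and has Lipschitz
constant $12\theta^2u^2R$.
\end{proof}

The right-hand side of the next bound equals one when $x_k=0$. This is what removes the
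dependence on $n$.

\begin{lemma}\label{l_mom}
Let $X\equiv|x_k|$, $V\equiv|v_{k-1}|$, and $f(V,X)\equiv\min\{VX,\,13u^2V^2\}$. Under
Model~\ref{m_stoch}, if $16u^2(V+1.2X)|\theta|\leq1$, then
\begin{equation*}
\E_{k-1}\left[\exp\left(\theta(d_k-d_{k-1})+\phi(v_k)-\phi(v_{k-1})\right)\right]
\leq\exp\left(\theta^2u^2\left(2X^2+18f(V,X)\right)\right).
\end{equation*}
\end{lemma}

\begin{proof}
We first claim that every $w$ with $|w-v_{k-1}|\leq1.2X$ satisfies
\begin{equation}\label{e_dphi}
\phi(w)-\phi(v_{k-1})\leq\theta^2u^2\left(\tfrac18X^2+\min\{17VX,\,41u^2V^2\}\right).
\end{equation}
Apply Lemma~\ref{l_phi} with $R=V+1.2X$. If $X\geq V/10$, then $R\leq11.2X$ and
$32u^2R^2\leq X^2/8$. Otherwise $R\leq1.12V$, so that $14.4RX\leq17VX$ and
$32u^2R^2\leq41u^2V^2$. This proves \eqref{e_dphi}.

\emph{Small step.}
Let $w=v_{k-1}+x_k$, so that $d_k-d_{k-1}=v_k-w$. Since the roundoffs have conditional mean
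zero, Lemma~\ref{l_expr} gives $\E_{k-1}[v_k]=w$. Because $\psi$ is linear on the cell in
Lemma~\ref{l_small},
\begin{equation*}
\E_{k-1}\left[\exp\left(\theta(v_k-w)+\phi(v_k)\right)\right]
=e^{-\theta w}\,\E_{k-1}[\psi(v_k)]=e^{-\theta w}\psi(w)=e^{\phi(w)}.
\end{equation*}
Now apply \eqref{e_dphi}.

\emph{Large step.}
By Lemma~\ref{l_large} and \eqref{e_faith}, $|v_k-v_{k-1}|\leq X+g_1+g_2+g_3\leq1.2X$. Hence
\eqref{e_dphi} holds with $w=v_k$ for every outcome. Apply Lemma~\ref{l_hoeff} to $\beta_k$,
then $\zeta_k$, then $\eta_k$, each time conditional on all earlier operations,
\begin{equation*}
\E_{k-1}\left[\exp\left(\theta(\eta_k-\zeta_k-\beta_k)\right)\right]
\leq\exp\left(\theta^2u^2\left(\tfrac{15}{8}X^2+\min\{VX,\,191u^2V^2\}\right)\right).
\end{equation*}
The minimum here and the one in \eqref{e_dphi} add up to at most
$\min\{18VX,232u^2V^2\}\leq18f(V,X)$.
\end{proof}

\subsection{Probabilistic bounds}\label{s_sprob}
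We present a bound in terms of exact partial sums (Theorem~\ref{t_prob}), and then one in
terms of the summands alone (Corollary~\ref{c_free}).

\begin{theorem}[Probabilistic bound]\label{t_prob}
Assume Model~\ref{m_stoch} with $p\geq8$. Let $n\geq1$, and let $A>0$ and $D\geq0$ be
constants such that, with probability one,
\begin{equation*}
\sum_{k=1}^n|x_k|\leq A,\qquad
\sum_{k=1}^n\left(x_k^2+9\min\left\{|s_{k-1}x_k|,\ 13u^2s_{k-1}^2\right\}\right)\leq D^2.
\end{equation*}
Let $0<\delta<1$ and $\lambda\equiv\sqrt{2\ln(2/\delta)}\leq1/(6u)$. Then with probability at
least $1-\delta$, the errors in Algorithm~\ref{a_comp} simultaneously satisfy
\begin{equation*}
|\hat s_k-s_k|\leq7u|s_k|+(1+7u)\left(2\lambda uD+72\lambda^2u^2A\right),\qquad1\leq k\leq n.
\end{equation*}
\end{theorem}

\begin{proof}
Since $\sum_kx_k^2+2\sum_k|s_{k-1}x_k|\leq A^2$, the value $D=3A/\sqrt2$ is always
admissible. Hence we may assume $D\leq3A/\sqrt2$. Set
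\begin{equation*}
L\equiv\frac{\lambda^2}{2},\qquad a\equiv36u^2A,\qquad b\equiv\frac{2uD}{\lambda},\qquad
\mu\equiv b+2a,
\end{equation*}
and
\begin{equation*}
t\equiv L(2b+4a)=2\lambda uD+72\lambda^2u^2A\leq2.8A.
\end{equation*}
Let $T$ be the first index with $|d_T|>t$, and $T=\infty$ if there is none.

\paragraph{Supermartingale}
Let $\theta=\pm1/\mu$, with the corresponding function $\phi$, and define
\begin{equation*}
Z_k\equiv\exp\left(\theta d_k+\phi(v_k)-\theta^2B_k\right),\qquad
B_k\equiv u^2\sum_{j=1}^k\left(2x_j^2+18f(|v_{j-1}|,|x_j|)\right).
\end{equation*}
For $k\leq T$ we have $|v_{k-1}|\leq|s_{k-1}|+t$. Thus $t\leq3A$ implies
$|v_{k-1}|+1.2|x_k|\leq4.2A$. Since $|\theta|\leq1/(72u^2A)$, the hypothesis of
Lemma~\ref{l_mom} holds. Therefore $Z_{\min\{k,T\}}$ is a nonnegative supermartingale with
$Z_0=1$.

Apply Lemma~\ref{l_ville} for both signs of $\theta$, with threshold $e^L=2/\delta$, and use
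$\phi\geq0$. With probability at least $1-\delta$,
\begin{equation}\label{e_event}
|d_k|<L\mu+B_k/\mu,\qquad1\leq k\leq\min\{n,T\}.
\end{equation}

\paragraph{From corrected sums to exact sums}
As a function of $V\geq0$, the quantity $f(V,X)$ is nondecreasing with Lipschitz constant
$2X$. For $j\leq T$ this gives $f(|v_{j-1}|,|x_j|)\leq f(|s_{j-1}|,|x_j|)+2t|x_j|$. Hence
\begin{equation*}
B_k\leq2u^2D^2+36u^2At=Lb^2+at,\qquad k\leq\min\{n,T\}.
\end{equation*}
Suppose that \eqref{e_event} holds and $T\leq n$. Then $t<L\mu+(Lb^2+at)/\mu$, that is,
\begin{equation*}
t<L\,\frac{\mu^2+b^2}{\mu-a}=L\,\frac{2b^2+4ab+4a^2}{b+a}\leq L(2b+4a)=t.
\end{equation*}
This is a contradiction. So \eqref{e_event} implies $|d_k|\leq t$ for all $k\leq n$, and
Lemmas \ref{l_expr} and~\ref{l_corr} give
$|e_k|\leq|d_k|+7u|v_k|\leq7u|s_k|+(1+7u)t$.
\end{proof}

\begin{corollary}[Dimension-free bound]\label{c_free}
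Assume Model~\ref{m_stoch} with $p\geq8$, and let $\sum_{k=1}^n|x_k|\leq A$ with probability
one. Let $0<\delta<1$ and $\lambda\equiv\sqrt{2\ln(2/\delta)}\leq1/(6u)$. Then, whatever the
value of $n$, with probability at least $1-\delta$,
\begin{equation*}
\max_{1\leq k\leq n}|\hat s_k-s_k|\leq\left(7+4.4\lambda+74\lambda^2u\right)uA
\leq(7+17\lambda)\,uA.
\end{equation*}
\end{corollary}

\begin{proof}
Use $D=3A/\sqrt2$ and $|s_k|\leq A$ in Theorem~\ref{t_prob}.
\end{proof}

For instance, let $p\geq11$ and $\delta=10^{-2}$. Then any fixed list of positive summands,
of any length, is summed with relative error below $22u$ with probability at least $0.99$.
In contrast, with rounding to nearest the relative error for the positive summands in
Theorem~\ref{t_lower} tends to one as $n\to\infty$. The order $uA$ is optimal, because
$\hat s_n$ has to belong to $\F$. We have not optimized the constants.

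Choosing the second entry of each minimum in Theorem~\ref{t_prob} shows that, for fixed
summands, we can take
\begin{equation*}
D=\|\vx\|_2+11u\Big(\sum_{k=1}^{n-1}s_k^2\Big)^{1/2}.
\end{equation*}
This recovers, up to constants and the term $\lambda^2u^2A$, the form of the second order
bound in \cite[Section 4.3]{HI21}, which is extended to all orders in
\cite[Section 4.3]{HI22}. In those bounds, the contribution of the partial sums can be as
large as $\sqrt n\,u^2\|\vx\|_1$. It is the first entry of the minimum that stops this growth.

A precedent for errors that do not grow with $n$ is approximate counting
\cite{Morris,Csuros}. The floating point counter in \cite{Csuros} amounts to plain summation
of ones with stochastic rounding, and has relative standard deviation of order $\sqrt u$.
Corollary~\ref{c_free} attains order $u$, for arbitrary summands of either sign.

\begin{remark}\label{r_model}
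The probabilistic analyses in \cite{HI21,HI22} assume only that the relative roundoffs are
bounded, have mean zero, and are independent or mean-independent. These assumptions do not
imply Corollary~\ref{c_free}. To see this, let $x_1=1$ and $x_k=0$ for $k\geq2$. For
$k\geq2$, let lines 4 and~6 commit independent relative errors $\xi_k$ and $\xi_k'$, equal to
$\pm u$ with equal probability, and let all other operations be exact. Then
\begin{equation*}
\hat s_k=v_{k-1}(1+\xi_k),\qquad\hat c_k=v_{k-1}\xi_k(1+\xi_k'),\qquad
v_k=v_{k-1}(1-\xi_k\xi_k').
\end{equation*}
Since $\E[\ln(1-\xi_k\xi_k')]=\frac12\ln(1-u^4)<0$, the strong law of large numbers gives
$\hat s_n\to0$ almost surely, whereas $s_n=1$.
\end{remark}

\subsection{Two consequences}\label{s_scons}
We show that one stochastic rounding per summand suffices (Corollary~\ref{c_one}), and apply
the bound for dependent summands to time stepping (Corollary~\ref{c_euler}).

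\begin{corollary}[One stochastic rounding per summand]\label{c_one}
Let line~3 of Algorithm~\ref{a_comp} follow Model~\ref{m_stoch}, and lines 4--6 follow
Model~\ref{m_near}. Under their remaining assumptions, Theorem~\ref{t_prob} and
Corollary~\ref{c_free} hold with $5uA$ added to the bounds.
\end{corollary}

\begin{proof}
Lemma~\ref{l_step} gives $\beta_k=0$. If $\zeta_k\neq0$, it also gives
$|\hat s_{k-1}|<|\hat y_k|$ and $|\zeta_k|\leq u|\hat y_k|$. In that case
$|\hat y_k|\leq(1+2u)(|x_k|+6.5u|\hat y_k|)$ by Lemma~\ref{l_corr}, so that
$|\hat y_k|\leq2|x_k|$. Hence $\tilde d_k\equiv\eta_1+\cdots+\eta_k$ satisfies
$|d_k-\tilde d_k|\leq2uA$.

Lemma~\ref{l_mom} holds with $\tilde d$ in place of $d$. In a small step the two increments
are equal, and in a large step Lemma~\ref{l_hoeff} is needed for $\eta_k$ only. Repeat the
proof of Theorem~\ref{t_prob} with $\tilde d_k$ in $Z_k$, and with $T$ the first index where
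$|d_T|$ exceeds $t'\equiv t+4uA\leq3A$. On the event corresponding to \eqref{e_event},
$T\leq n$ would imply
\begin{equation*}
t'-2uA<L\mu+(Lb^2+at')/\mu,\qquad\text{hence}\qquad t'<t+2uA\,\frac{\mu}{\mu-a}\leq t'.
\end{equation*}
So $|d_k|\leq t'$ for all $k$, and the error bound increases by $(1+7u)\,4uA\leq5uA$.
\end{proof}

Time stepping is a classical use of compensated summation \cite[Section 4.3]{Higham}. Each
summand depends on the previous computed sum, so the summands cannot be reordered. Let
$F:\mathbb{R}^N\to\mathbb{R}^N$ be bounded by $M$ and have Lipschitz constant $\Lambda$, both
in the infinity norm. Euler's method for $q'=F(q)$ on $[0,\tau]$, with step size $h=\tau/n$
and $q_0\in\F^N$, is $q_k=q_{k-1}+hF(q_{k-1})$. We compute $\hat q_k$ by applying
Algorithm~\ref{a_comp} to each component of $q_0,\Delta_1,\ldots,\Delta_k$, where the computed
increments $\Delta_j\in\F^N$ are assumed to satisfy
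\begin{equation}\label{e_inc}
\|\Delta_j-hF(\hat q_{j-1})\|_\infty\leq\epsilon hM\qquad\text{for some }0\leq\epsilon\leq1.
\end{equation}

\begin{corollary}[Euler's method]\label{c_euler}
Assume \eqref{e_inc} and Model~\ref{m_stoch} with $p\geq8$. Let $0<\delta<1$ and
$\lambda\equiv\sqrt{2\ln(2N/\delta)}\leq1/(6u)$. For every $n\geq1$, with probability at least
$1-\delta$,
\begin{equation*}
\max_{0\leq k\leq n}\|\hat q_k-q_k\|_\infty\leq
e^{\Lambda\tau}\left(\epsilon\tau M+(7+17\lambda)\,u\left(\|q_0\|_\infty+2\tau M\right)\right).
\end{equation*}
\end{corollary}

\begin{proof}
Apply Corollary~\ref{c_free} to each component, with $A=\|q_0\|_\infty+2\tau M$ and failure
probability $\delta/N$. When all $N$ bounds hold, \eqref{e_inc} gives
\begin{equation*}
\|\hat q_k-q_k\|_\infty\leq(7+17\lambda)uA+\epsilon\tau M
+h\Lambda\sum_{j=0}^{k-1}\|\hat q_j-q_j\|_\infty,\qquad0\leq k\leq n.
\end{equation*}
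By induction, the left-hand side is at most $(1+h\Lambda)^k\leq e^{\Lambda\tau}$ times the
sum of the first two terms on the right.
\end{proof}

Thus, if the increments are evaluated with $\epsilon=\mathcal{O}(u)$, which presupposes that
they do not underflow, then the effect of roundoff stays at order $u$ however small the step
size.

\begin{thebibliography}{99}

\bibitem{BGM17}
S.~Boldo, S.~Graillat, and J.-M.~Muller,
\emph{On the robustness of the 2Sum and Fast2Sum algorithms},
ACM Trans. Math. Software, 44 (2017).

\bibitem{CMS26}
E.~Carson, Y.~Ma, and M.~Shao,
\emph{A framework for trackable and modular rounding error analysis},
arXiv:2610.35420, 2026.

\bibitem{CHM21}
M.~P.~Connolly, N.~J.~Higham, and T.~Mary,
\emph{Stochastic rounding and its probabilistic backward error analysis},
SIAM J. Sci. Comput., 43 (2021), pp.~A566--A585.

\bibitem{Csuros}
M.~Cs\H{u}r\"os,
\emph{Approximate counting with a floating-point counter},
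arXiv:0904.3062, 2009.

\bibitem{Dekker}
T.~J.~Dekker,
\emph{A floating-point technique for extending the available precision},
Numer. Math., 18 (1971), pp.~224--242.

\bibitem{EFFM24}
E.-M.~El~Arar, M.~Fasi, S.-I.~Filip, and M.~Mikaitis,
\emph{Probabilistic error analysis of limited-precision stochastic rounding},
arXiv:2408.03069, 2024.

\bibitem{GB26}
L.~Gao and F.~Baidoo,
\emph{Dekker's floating point number system and compensated summation algorithms},
arXiv:2602.19452, 2026.

\bibitem{Goldberg}
D.~Goldberg,
\emph{What every computer scientist should know about floating-point arithmetic},
ACM Comput. Surv., 23 (1991), pp.~5--48.

\bibitem{HI21}
E.~Hallman and I.~C.~F.~Ipsen,
\emph{Deterministic and probabilistic error bounds for floating point summation algorithms},
arXiv:2107.01604, 2021.

\bibitem{HI22}
E.~Hallman and I.~C.~F.~Ipsen,
\emph{Precision-aware deterministic and probabilistic error bounds for floating point
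summation}, arXiv:2203.15928, 2022.

\bibitem{Higham}
N.~J.~Higham,
\emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{Hoeffding}
W.~Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{HRMS20}
S.~R.~Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon,
\emph{Time-uniform Chernoff bounds via nonnegative supermartingales},
Probab. Surv., 17 (2020), pp.~257--317.

\bibitem{JR13}
C.-P.~Jeannerod and S.~M.~Rump,
\emph{Improved error bounds for inner products in floating-point arithmetic},
SIAM J. Matrix Anal. Appl., 34 (2013), pp.~338--344.

\bibitem{JR18}
C.-P.~Jeannerod and S.~M.~Rump,
\emph{On relative errors of floating-point operations: optimal bounds and applications},
Math. Comp., 87 (2018), pp.~803--819.

\bibitem{JZ25}
C.-P.~Jeannerod and P.~Zimmermann,
\emph{FastTwoSum revisited},
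in Proc. IEEE Symposium on Computer Arithmetic, 2025.

\bibitem{Kahan65}
W.~Kahan,
\emph{Further remarks on reducing truncation errors},
Comm. ACM, 8 (1965), p.~40.

\bibitem{Knuth}
D.~E.~Knuth,
\emph{The Art of Computer Programming, Volume 2: Seminumerical Algorithms}, 3rd ed.,
Addison-Wesley, 1998.

\bibitem{Morris}
R.~Morris,
\emph{Counting large numbers of events in small registers},
Comm. ACM, 21 (1978), pp.~840--842.

\bibitem{ROO08}
S.~M.~Rump, T.~Ogita, and S.~Oishi,
\emph{Accurate floating-point summation part I: Faithful rounding},
SIAM J. Sci. Comput., 31 (2008), pp.~189--224.

\bibitem{Shewchuk}
J.~R.~Shewchuk,
\emph{Adaptive precision floating-point arithmetic and fast robust geometric predicates},
Discrete Comput. Geom., 18 (1997), pp.~305--363.

\end{thebibliography}
\end{document}
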